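\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\A}{\mathbf{A}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Gc}{\mathcal{G}}

\title{Attention Heads Are Message Neurons and\\ One Transformer Layer Can Approximate Message Passing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Kim, Oh, and Hong that two sparse second-order Transformer layers with kernel attention approximate any message-passing step, while message passing cannot approximate such layers.
We start from the observation that an attention kernel, restricted to a line, is an activation function.
A single head therefore evaluates one hidden neuron of the message function on all incoming edges and adds up the results.
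Normalization only changes this sum $s$ to $s/(1+s)$, which the feedforward block can undo.
This removes the message layer from the known construction: one layer is enough for every non-polynomial kernel, including the Performer kernel of the original model.
The same formula for a head gives the two-layer statement for arbitrary kernels.
Our argument also covers attention normalization, which the original proof leaves out.
\end{abstract}

\section{Introduction}
A message-passing step computes a message on each edge, sums the messages arriving at each node, and updates the node \cite{gilmer}.
Since many graph neural networks have this form, a basic test for a new architecture is whether it can reproduce such a step.
Maron et al.\ (2019) \cite[Theorem 4]{maron} did so for invariant graph networks by simulating the three operations in turn.
Kim et al.\ (2021) \cite[Theorem 2]{hot} carried this plan over to sparse second-order Transformers with kernel attention, and showed that the reverse simulation is impossible.
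Their first layer computes the messages, and their second layer sums them with constant attention weights and applies the update.
Later results for other higher-order Transformers go through the simulation of all equivariant linear layers \cite{tokengt} or of Weisfeiler--Leman refinement \cite{zhou}.

Constant attention weights leave the nonlinearity of the kernel unused, and work outside graph learning suggests how to use it.
Huben and Morris (2023) \cite{huben} implemented an MLP neuron by a masked softmax head with a bias token.
Fu et al.\ (2023) \cite{fu} approximated averages of a function of two tokens by many random ReLU attention heads.
Weiss et al.\ (2021) \cite{weiss} counted tokens by inverting the attention weight left on a reference token.
We borrow both the view of heads as neurons and the use of a reference token, whose role is played here by the self-loop.

\paragraph{Contributions}
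We combine these ideas into a proof that needs one layer and no intermediate message tensor.
First, we note that a head returns an invertible function of a neighborhood sum of neurons.
Second, we let the feedforward block read the updated feature off these outputs, which finishes the simulation for the kernel adopted in \cite{hot}.
Finally, we cover arbitrary kernels and the converse, so that the theorem is recovered in full.
The only outside result we use is universal approximation by ordinary networks with one hidden layer.

\section{Preliminary}\label{sec:prelim}
In this section, we define the two models and the sense of approximation.
Features are row vectors, $|\cdot|$ is the Euclidean norm, and $[n]=\{1,\dots,n\}$.

\paragraph{Message passing}
Consider a directed graph $([n],E)$ with node features $\X_j$, edge features $\mathbf{E}_{ij}$, and incoming neighborhoods $\Nb(j)=\{i:(i,j)\in E\}$.
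A \emph{step} with continuous message and update functions $M,U$ computes
\begin{equation}\label{eq:mp}
    \X'_j=U\Big(\X_j,\sum_{i\in\Nb(j)}M(z_{ij})\Big),\qquad z_{ij}=(\X_j,\X_i,\mathbf{E}_{ij}).
\end{equation}
A message-passing network is a composition of steps.
As in \cite{hot}, we compare models by their node outputs on the given graph.
After padding with zeros, $\X_j,\X'_j,\mathbf{E}_{ij}$ lie in a common $\mathbb{R}^p$.
We may assume that $E$ has no loops.\footnote{Otherwise, store the presence and the feature of the loop at $j$ in $\X_j$, and let $U$ add its message and pass these data on.}

\paragraph{Graphs as tensors}
A sparse tensor $\A$ has an entry in $\mathbb{R}^d$ at each index of $\bar E=E\cup\{(j,j):j\in[n]\}$, and is zero elsewhere.
It \emph{encodes} the graph if its first $p+1$ channels hold $(\X_j,0)$ at each loop $(j,j)$ and $(\mathbf{E}_{ij},1)$ at each edge $(i,j)$.
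We call channel $p+1$ the \emph{adjacency bit}, and the later channels \emph{spare}.

\paragraph{Sparse Transformer layers with kernel attention}
For graphs, the lightweight linear layers of \cite{hot} are the maps
\begin{equation}\label{eq:light}
    \bar L(\A)_{jj}=\A_{jj}w_0+b_0,\qquad
    \bar L(\A)_{ij}=\A_{ij}w_1+\A_{ji}w_2+\A_{ii}w_3+\A_{jj}w_4+b_1\quad((i,j)\in E).
\end{equation}
In particular, from an encoding, $\bar L$ can produce any affine function of $z_{ij}$ on edges and any constant on loops.

Fix a feature map $\phi:\mathbb{R}^{d_H}\to\mathbb{R}_{\geq0}^{d_K}$ that is not identically zero, and let $\kappa(q,k)=\phi(q)\cdot\phi(k)$ be its \emph{kernel}.
A head is attached to a partition $\mu$ of the symbols $i_1,i_2,j_1,j_2$.
It acts on the loops $\mathbf{j}=(j_1,j_2)$ if $j_1,j_2$ share a block and on the edges otherwise, and it outputs zero elsewhere.
Its \emph{key set} $S_\mu(\mathbf{j})$ consists of the $\mathbf{i}=(i_1,i_2)\in\bar E$ for which indices in a common block are equal.
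With queries $\mathbf{Q}$ and keys $\mathbf{K}$ computed from $\A$ by lightweight layers, the head outputs
\begin{equation}\label{eq:head}
    Z_\mathbf{j}^{-\tau}\sum_{\mathbf{i}\in S_\mu(\mathbf{j})}\kappa(\mathbf{Q}_\mathbf{j},\mathbf{K}_\mathbf{i})\,\A_\mathbf{i}w^Vw^O,
    \qquad Z_\mathbf{j}=\sum_{\mathbf{i}\in S_\mu(\mathbf{j})}\kappa(\mathbf{Q}_\mathbf{j},\mathbf{K}_\mathbf{i}),
\end{equation}
where $w^V\in\mathbb{R}^{d\times d_H}$, $w^O\in\mathbb{R}^{d_H\times d}$, and the output is zero if $Z_\mathbf{j}=0$.
These key sets are the ones used in the proof in \cite[Appendix A.1.7]{hot}; see Section~\ref{sec:comparison} for other readings.
We treat normalized attention ($\tau=1$) and the unnormalized attention of that proof ($\tau=0$) together.
Writing $\text{Attn}$ for a sum of heads, a Transformer layer is
\begin{equation}\label{eq:enc}
    \text{Enc}_{2\to2}(\A)=\text{Attn}(\A)+\bar L^2\big(\text{ReLU}(\bar L^1(\text{Attn}(\A)))\big).
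\end{equation}
The widths and the number of heads are free, and layer normalization is omitted as in \cite{hot}.

\paragraph{Approximation}
Let $\Gc(\Delta,R)$ be the class of graphs, of any size, with in-degrees at most $\Delta$ and features of norm at most $R$.
An architecture \emph{approximates} a step or a network if, for all $\Delta,R$ and $\epsilon>0$, some choice of parameters sends every encoding of a graph in $\Gc(\Delta,R)$ to an encoding with the same edge features and with node features within $\epsilon$ of the target.
This includes uniform approximation on compact sets for each fixed $n$.

We use the theorem of Leshno et al.\ (1993) \cite{leshno}:
\emph{if $\rho:\mathbb{R}\to\mathbb{R}$ is continuous and not a polynomial, then every continuous map from a compact subset of $\mathbb{R}^a$ to $\mathbb{R}^b$ is a uniform limit of finite sums $\sum_h\rho(\ell_h(\cdot))\,c_h$, with $\ell_h:\mathbb{R}^a\to\mathbb{R}$ affine and $c_h\in\mathbb{R}^b$.}

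\section{Message Passing in One Layer}
We first compute the output of a single head, then prove the theorem, and close by comparing the argument to the earlier one.

\subsection{Attention heads sum neurons}
Fix $q,k$ with $\kappa(q,k)>0$; any $q=k$ with $\phi(q)\neq0$ will do.
All our heads have the constant query $q$, and their keys equal $k$ unless we say otherwise.

The partitions $\{\{i_1,i_2,j_1,j_2\}\}$ and $\{\{i_1,j_1\},\{i_2,j_2\}\}$ have key set $\{\mathbf{j}\}$.
Their heads can thus \emph{copy} any channel to any channel, on loops and on edges respectively.

For $\{\{i_1\},\{i_2,j_1,j_2\}\}$, the key set of $(j,j)$ consists of that loop and the edges entering $j$.
Let such a \emph{neighbor head} have arbitrary keys $\mathbf{K}_{ij}$ on edges, and let its value be a channel $v$ that vanishes on loops.
By Eq.~\eqref{eq:head}, with $w^O$ divided by $\kappa(q,k)$ if $\tau=0$, its output at $(j,j)$ is
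\begin{equation}\label{eq:key}
    \frac{\sum_{i\in\Nb(j)}\gamma_{ij}v_{ij}}{1+\tau\sum_{i\in\Nb(j)}\gamma_{ij}},
    \qquad\text{where }\gamma_{ij}=\frac{\kappa(q,\mathbf{K}_{ij})}{\kappa(q,k)}.
\end{equation}

The weight $\gamma_{ij}$ can itself be a neuron.
Call the kernel \emph{non-polynomial} if $q,k$ and a direction $u$ can be chosen so that
\begin{equation}\label{eq:rho}
    \rho(t)=\kappa(q,k+tu)/\kappa(q,k)
\end{equation}
is continuous and not a polynomial.
Both kernels cited in \cite{hot} qualify, with $q=k=0$.
The Performer map $\phi(x)=d_K^{-1/2}(e^{\omega_r\cdot x-|x|^2/2})_{r\in[d_K]}$ \cite{performer} and a unit vector $u$ give $\rho(t)=d_K^{-1}\sum_re^{t\omega_r\cdot u-t^2/2}$, which is positive and tends to zero for every draw of the $\omega_r$.
The entrywise map $\phi=\text{elu}+1$ \cite{linear} and $u=(1,\dots,1)$ give $\rho=\text{elu}+1$.

\subsection{Transformers are more expressive than message passing}
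Parts (ii) and (iii) below form Theorem 2 of \cite{hot}, and part (i) sharpens it for the kernel adopted there.

\begin{thm}\label{thm:main}
The following hold for sparse layers $\text{Enc}_{2\to2}$, with or without attention normalization.
\begin{enumerate}
    \item[(i)] For a non-polynomial kernel, one layer approximates any message-passing step.
    \item[(ii)] For every kernel, two layers do so, even when the input lacks the adjacency bit.
    \item[(iii)] For every kernel, some map computed by one layer, and hence by two, cannot be approximated by message-passing networks of any depth.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Fix $\Delta,R,\epsilon$, and take $\rho$ from Eq.~\eqref{eq:rho}.
On $\Gc(\Delta,R)$ each sum in Eq.~\eqref{eq:mp} has at most $\Delta$ bounded terms, and $U$ is uniformly continuous on bounded sets.
So a close enough approximation $\tilde M=\sum_{h=1}^H\rho(\ell_h(\cdot))\,c_h$ of $M$ gives
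\begin{equation}\label{eq:target}
    \Big|\X'_j-U\Big(\X_j,\sum_{h}s^h_jc_h\Big)\Big|\leq\frac\epsilon2,
    \qquad\text{where }s^h_j=\sum_{i\in\Nb(j)}\rho(\ell_h(z_{ij})).
\end{equation}
All $s_j^h$ lie in a fixed interval $[0,S]$.

Copy the first $p+1$ channels.
For each $h$, let a neighbor head with edge keys $k+\ell_h(z_{ij})u$ and the adjacency bit as its value write to its own spare channel.
By Eq.~\eqref{eq:key}, it writes exactly $y^h_j=s^h_j/(1+\tau s^h_j)$.
Thus $s^h_j=y^h_j/(1-\tau y^h_j)$, and Eq.~\eqref{eq:target} says that $\X_j+F(\X_j,y_j)$ is within $\epsilon/2$ of $\X'_j$, where
\[
    F(x,y)=U\Big(x,\sum_h\frac{y^h}{1-\tau y^h}\,c_h\Big)-x.
\]
This $F$ is continuous on the compact set $\{|x|\leq R\}\times[0,S/(1+\tau S)]^H$.
On loops, the feedforward term of Eq.~\eqref{eq:enc} is an arbitrary ReLU network with one hidden layer.
Let it approximate $F$ within $\epsilon/2$ in the first $p$ channels, and let it vanish in the other channels and on edges.
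This proves (i).

(ii) Let the first layer copy the features and write the adjacency bit through the bias $b_1$ of $\bar L^2$.\footnote{The copy heads can equally start from the input format of \cite{hot}, which stores $(\X_i,\X_j,\mathbf{E}_{ij})$ at every index.}
For a non-polynomial kernel, (i) now applies.
For any other kernel, we move the neurons from the weights to the values.
Choose $\tilde M$ in Eq.~\eqref{eq:target} with $\rho=\text{ReLU}$, and let the first feedforward term also write $\tilde M(z_{ij})$ to spare channels of the edges.
In the second layer, copy the first $p+1$ channels, and apply neighbor heads with $\gamma_{ij}=1$ to the bit and to these spare channels.
By Eq.~\eqref{eq:key}, they output
\[
    y^0_j=\frac{|\Nb(j)|}{1+\tau|\Nb(j)|},\qquad
    y_j=(1-\tau y^0_j)\sum_{i\in\Nb(j)}\tilde M(z_{ij}).
\]
These are bounded and $1-\tau y^0_j\geq1/(1+\Delta)$, so we finish as in (i) with $F(x,y^0,y)=U(x,y/(1-\tau y^0))-x$.

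(iii) Take two isolated nodes with scalar features.
For $\mu=\{\{i_1,i_2\},\{j_1,j_2\}\}$ the key set consists of both loops, so one suitably scaled head and a zero feedforward term output $\X_1+\X_2$ at node $1$.
A second layer can copy this.
The output of a message-passing network at node $1$ does not depend on $\X_2$, so it errs by at least $1/2$ on one of the inputs $(\X_1,\X_2)=(0,0)$ and $(0,1)$.
\end{proof}

Since each output is again an encoding, the layers can be stacked:
\begin{corollary}\label{cor:networks}
A message-passing network with $T$ steps is approximated by $T$ layers for a non-polynomial kernel, and by $2T$ layers for every kernel.
Hence sparse second-order Transformers with kernel attention strictly exceed message-passing networks in expressive power.
\end{corollary}
\begin{proof}
See Appendix~\ref{sec:proof_networks}.
\end{proof}

\subsection{Comparison to the earlier proof}\label{sec:comparison}
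The proof in \cite{hot} replicates node features over the edges, spends a layer on the messages, forces them to vanish on the added loops, and concatenates the input back before aggregating.
All of these stages disappear in part (i).
Universal approximation is still used once for $M$ and once for the update, but the Transformer is specified by one head per neuron and one function $F$.
Keeping the normalization costs only the substitution $s=y/(1-y)$.
Our treatment of the remaining kernels in part (ii) follows the division into layers of \cite{hot}, and undoes normalization in the feedforward block, as Kim et al.\ (2022) \cite{tokengt} do for a different model.

Besides the key sets used in its proof, \cite{hot} describes two other choices.
Its Section 4.2 uses \emph{exact} key sets, in which indices from different blocks of $\mu$ must also differ.
Its Section 4.3, read literally, takes the union of these sets over all queries.
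We follow the proof because the theorem would be false for the other two normalized models:

\begin{proposition}\label{prop:keys}
No number of layers approximates the step $\X'_j=|\Nb(j)|$ if either (a) the key set of each head is independent of the query, or (b) attention is normalized over exact key sets.
\end{proposition}
\begin{proof}
See Appendix~\ref{sec:proof_keys}.
\end{proof}

Without normalization, our proof also applies to exact key sets.
The loop contributes nothing to the numerator of Eq.~\eqref{eq:key}, and the head in (iii) outputs $\X_2$, which serves equally well.

\section{Discussion}
We proved the theorem of Kim et al.\ by letting the attention kernel act as the activation of the message function.
This shortens the construction, halves its depth, and accounts for normalization.
Part (i) does not use the factorization of $\kappa$, so it also holds for softmax attention, with $\rho(t)=e^t$.

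The one-layer result has two limitations.
First, its number of heads and its width grow with the accuracy, whereas the two-layer construction with constant weights needs only wider feedforward blocks.
Second, it reads the adjacency bit from the input.
Some channel of this kind is necessary for one layer, since values have no bias and attention on an all-zero tensor cannot detect degrees.
Neither point affects the original two-layer statement.

{\small
\begin{thebibliography}{99}
\bibitem{performer} K.~Choromanski et al. Rethinking attention with Performers. In \emph{ICLR}, 2021.
\bibitem{fu} H.~Fu, T.~Guo, Y.~Bai, and S.~Mei. What can a single attention layer learn? A study through the random features lens. arXiv:2307.11353, 2023.
\bibitem{gilmer} J.~Gilmer, S.~S. Schoenholz, P.~F. Riley, O.~Vinyals, and G.~E. Dahl. Neural message passing for quantum chemistry. In \emph{ICML}, 2017.
\bibitem{huben} R.~Huben and V.~Morris. Attention-only transformers and implementing MLPs with attention heads. arXiv:2309.08593, 2023.
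\bibitem{linear} A.~Katharopoulos, A.~Vyas, N.~Pappas, and F.~Fleuret. Transformers are RNNs: Fast autoregressive transformers with linear attention. In \emph{ICML}, 2020.
\bibitem{tokengt} J.~Kim, T.~D. Nguyen, S.~Min, S.~Cho, M.~Lee, H.~Lee, and S.~Hong. Pure Transformers are powerful graph learners. In \emph{NeurIPS}, 2022. arXiv:2207.02505.
\bibitem{hot} J.~Kim, S.~Oh, and S.~Hong. Transformers generalize DeepSets and can be extended to graphs and hypergraphs. In \emph{NeurIPS}, 2021. arXiv:2110.14416.
\bibitem{leshno} M.~Leshno, V.~Ya. Lin, A.~Pinkus, and S.~Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks}, 6:861--867, 1993.
\bibitem{maron} H.~Maron, H.~Ben-Hamu, N.~Shamir, and Y.~Lipman. Invariant and equivariant graph networks. In \emph{ICLR}, 2019. arXiv:1812.09902.
\bibitem{weiss} G.~Weiss, Y.~Goldberg, and E.~Yahav. Thinking like Transformers. In \emph{ICML}, 2021.
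\bibitem{xu} K.~Xu, W.~Hu, J.~Leskovec, and S.~Jegelka. How powerful are graph neural networks? In \emph{ICLR}, 2019. arXiv:1810.00826.
\bibitem{zhang} S.~Zhang and L.~Xie. Improving attention mechanism in graph neural networks via cardinality preservation. arXiv:1907.02204, 2019.
\bibitem{zhou} C.~Zhou, R.~Yu, and Y.~Wang. On the theoretical expressive power and the design space of higher-order graph transformers. In \emph{AISTATS}, 2024. arXiv:2404.03380.
\end{thebibliography}
}

\appendix
\section{Appendix}
\subsection{Proofs}

\subsubsection{Proof of Corollary~\ref{cor:networks}}\label{sec:proof_networks}
\begin{proof}
We use induction on $T$, the case $T=1$ being Theorem~\ref{thm:main}.
Let $f$ be the first $T-1$ steps and $g$ the last one.
On $\Gc(\Delta,R)$, the outputs of $f$ have norm at most some $R'\geq R$.
The message and update functions of $g$ are uniformly continuous on bounded sets, and its sums have at most $\Delta$ terms.
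Hence there is $\delta\in(0,1]$ such that, within $\Gc(\Delta,R'+1)$, moving every node feature by at most $\delta$ moves every output of $g$ by at most $\epsilon/2$.
Approximate $f$ within $\delta$ on $\Gc(\Delta,R)$, and $g$ within $\epsilon/2$ on $\Gc(\Delta,R'+1)$.
After padding to a common width, the composition has error at most $\epsilon$.
Strictness is Theorem~\ref{thm:main}(iii).
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:keys}}\label{sec:proof_keys}
\begin{proof}
In both parts, all node and edge features are zero and every edge is present in both directions.

(a) Suppose that all loop entries of a tensor agree.
By Eq.~\eqref{eq:light}, so do the loop queries of each head.
These queries share their key set, so the attention outputs at the loops agree, and then so do the feedforward outputs.
By induction, any stack of layers gives the same output at every node.
On the path with degrees $1,2,1$, its error is at least $1/2$.

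(b) This is the loss of cardinality under averaging noted in \cite{xu,zhang}.
Compare five disjoint $4$-cliques with four disjoint $5$-cliques.
We claim that every tensor in the computation has one value on loops and one on edges, and that these values are the same for both graphs.
This holds for the input, and is preserved by Eq.~\eqref{eq:light}, by ReLU, and by addition.
For a query on which a head acts, the exact key set is nonempty, because $\mu$ has at most four blocks and the query lies in a clique with at least four nodes.
The set consists only of loops or only of edges, as determined by $\mu$.
Its weights therefore agree, as do its values.
The normalized head returns the common projected value, or zero if the common weight is zero, and it does the same in both graphs.
This proves the claim.
The degrees are $3$ and $4$, so the error is at least $1/2$ on one of the two graphs.
\end{proof}

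\end{document}
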